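\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{example}{\textbf{Example}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal Sequence Pools for Delay-Constrained Scheduling\\ with One Interferer: A Noisy Sperner Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When each receiver in a mobile ad hoc network has at most one interferer, Sperner's theorem gives the shortest sequences that guarantee every transmitter a collision-free slot. On an unreliable channel, however, one such slot need not deliver a packet before its deadline. We ask which sequences maximize the timely throughput itself, assuming no feedback and a topology that is fixed during each frame. For every deadline $T$ and channel quality $p\in(0,1)$, we determine the best distribution, or pool, from which transmitters can draw their sequences independently. For even $T$ it is uniform on the sequences of weight $T/2$. For odd $T$ there is a threshold $p_T\sim4/T$: above it one middle weight should be used, and below it both should be used equally. In a network of $N$ pairs with common channel quality, no policy improves on the worst-case average timely throughput of this pool by more than a factor $N/(N-1)$, and this factor is attained when the pool size divides $N$. The proof rests on a noisy version of the LYM inequality, in which random chains are replaced by random networks of faulty comparators. We also show that, in large networks, acknowledgements have the same effect on the loss exponent as squaring the erasure probability.
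\end{abstract}

\section{Introduction}
A schedule is \emph{topology-transparent} if it works without knowledge of which nodes interfere with which. Such schedules suit mobile ad hoc networks (MANETs), where this knowledge quickly goes out of date. The classical designs give each transmitter a binary sequence that keeps a collision-free slot against any $D$ interferers \cite{CF}. They correspond to cover-free families \cite{CLS}, and are usually judged by their period.

For packets with a hard deadline of $T$ slots, the relevant measure is the \emph{timely throughput}, the fraction of packets delivered on time \cite{HBK}. Deng, Liu, Zhang and Wong \cite{DLZW} brought this measure to topology-transparent scheduling, on a channel where a collision-free transmission succeeds with probability $p$. For $D=1$ they proposed the \emph{combination sequence scheme}, whose sequences come from a middle layer of the Boolean lattice. By Sperner's theorem \cite{Sperner} it has the shortest possible period, and it performed best of the four schemes they simulated. They also suggested letting transmitters draw their sequences from a random pool.

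Sperner's theorem involves neither the deadline nor the channel. This raises the question that we answer: \emph{is the middle layer still optimal when the objective is timely throughput on an unreliable channel?} Put $q=1-p$. A transmitter that uses the slots in $A$, against an interferer that uses the slots in $B$, loses its packet with probability $q^{|A\setminus B|}$. We therefore seek the distribution on subsets of $\{1,\dots,T\}$ that minimizes $\E\,q^{|A\setminus B|}$ for two independent draws.

The closest earlier work concerns the perfect channel $q=0$. Alon, Gilboa and Gueron \cite{AGG} proved that a middle layer minimizes $\Pr(A\subseteq B)$ for $T\ge2$, by a second-moment version of Lubell's random chain argument \cite{Lubell}. For $q=0$ and general $D$, Damaschke and Schliep \cite{DS} gave partial results on the structure of optimal distributions, and Hunter, Milojevi\'c, Sudakov and Tomon \cite{HMST} showed that the loss is at least $2^{-T/D-2}$. We know of no exact solution for $q>0$. A chain contains only comparable sets, whereas now every pair of sets contributes to the loss. The usual positive-definiteness argument for the energy of a code (see \cite{CZ}) gives the lower bound $((1+\sqrt q)/2)^T$. This has the right exponent but does not identify the minimum, and the loss is in general not convex in the distribution.

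We obtain the following results for $D=1$ and topologies that are fixed during each frame.
\begin{itemize}
\item We prove a noisy extension of the Lubell--Yamamoto--Meshalkin (LYM) inequality (Theorem~\ref{thm:lym}).
\item We find the optimal pool and its loss for every $T$ and $p\in(0,1)$ (Theorem~\ref{thm:main}). A single middle layer is optimal except when $T$ is odd and $p$ is below an explicit threshold. The bound of \cite{AGG} is the limit $p\to1$.
\item We extend the converse to all feedback-free policies (Theorem~\ref{thm:net}). For a common $p$, this gives the optimal timely throughput exactly when the pool size divides the number $N$ of pairs, and within a factor $N/(N-1)$ otherwise.
\item We determine the optimal loss exponent of large networks with and without acknowledgements (Propositions~\ref{prop:exp} and~\ref{prop:fb}).
\end{itemize}

Sec.~\ref{sec:model} sets up the model and Sec.~\ref{sec:pool} states the main results. Sec.~\ref{sec:comp} compares the optimal pool with other schemes, and Sec.~\ref{sec:conc} concludes. All proofs are in the Appendix.

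\section{System Model}\label{sec:model}
\textbf{Network Topology.} We use the model of \cite{DLZW}. There are $N\ge2$ transmitter--receiver pairs in the plane. Each receiver is within distance $\Delta$ of its own transmitter, and every other transmitter within that distance is one of its \emph{interferers}. No disc of radius $\Delta$ contains more than $D+1$ transmitters. Except in Lemma~\ref{lem:two} we take $D=1$, so each receiver has at most one interferer.

A transmission of pair $i$ fails if its interferer transmits in the same slot. Otherwise it succeeds with probability $p_i\in(0,1)$, independently of everything else. We put $q_i=1-p_i$, and drop the index when all pairs have the same channel quality.

\textbf{Delay-Constrained Traffic Pattern.} A frame consists of the slots $[T]=\{1,\dots,T\}$. Every transmitter receives one packet when the frame starts and discards it when the frame ends. The topology is fixed within a frame and may change arbitrarily between frames. We therefore study a single frame, in which the timely throughput of a pair is the probability that its packet is delivered.

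\textbf{Distributed Scheduling.} We identify a binary sequence with its set of transmission slots, whose size is its \emph{weight}. Without feedback, a \emph{policy} is any joint distribution of the sets $A_1,\dots,A_N\subseteq[T]$. This covers ALOHA, deterministic sequences, hybrids of the two, and random pre-assignment of sequences. The topology may depend on the policy but not on its random outcomes. The optimal average timely throughput is
\[
R^*=\sup_{\text{policies}}\ \min_{\text{topologies}}\ \frac1N\sum_{i=1}^N\Pr(\text{the packet of pair $i$ is delivered}).
\]
A \emph{pool} is a probability distribution $\mu$ on the subsets of $[T]$. Its \emph{loss}, and the least possible loss, are
\[
\ell(\mu)=\sum_{A,B}\mu(A)\mu(B)\,q^{|A\setminus B|},\qquad \eps_T(q)=\min_\mu\ell(\mu).
\]

\section{Optimal Sequence Pools}\label{sec:pool}
\emph{Layer} $k$ is the family of all sets of weight $k$, and $U_k$ is the uniform distribution on it. A pool is \emph{symmetric} if it is a mixture of $U_0,\dots,U_T$. We first reduce the problem to symmetric pools, then optimize the weights, and finally return to general policies.

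\subsection{A Noisy LYM Inequality}
Let $z(k,l)=\E\,q^{|A\setminus B|}$ for independent $A\sim U_k$ and $B\sim U_l$, and define
\[
K(A,B)=\frac{q^{|A\setminus B|}}{z(|A|,|B|)}.
\]
On each pair of layers, $K$ is the function $q^{-|A\cap B|}$ scaled to have mean one. In particular, $K(A,B)=K(B,A)$.

\begin{theorem}\label{thm:lym}
Let $0<q<1$. There is a random function $f:2^{[T]}\to[0,\infty)$, with finitely many outcomes, such that
\begin{equation}\label{eq:rep}
\E f(A)=1,\qquad \E[f(A)f(B)]=K(A,B)\qquad\text{for all }A,B\subseteq[T].
\end{equation}
Consequently, some symmetric pool attains $\eps_T(q)$, and every family $\mathcal F$ of subsets of $[T]$ satisfies
\begin{equation}\label{eq:lym}
\sum_{A\in\mathcal F}\Big(\sum_{B\in\mathcal F}K(A,B)\Big)^{-1}\le1.
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:lym}.\end{IEEEproof}

Equality holds in \eqref{eq:lym} for every nonempty union of layers. As $q\to0$, we have $K(A,A)\to\binom T{|A|}$, while $K(A,B)\to0$ for incomparable $A$ and $B$. For an antichain, \eqref{eq:lym} thus tends to the LYM inequality $\sum_{A\in\mathcal F}\binom T{|A|}^{-1}\le1$.

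\subsection{The Optimal Weights}
The first restriction on the weights holds for any number of interferers.

\begin{lemma}\label{lem:two}
Let $D\ge1$ and $0<q<1$, and let $A_0,\dots,A_D$ be independent draws from a pool. A pool that minimizes $\E\,q^{|A_0\setminus(A_1\cup\dots\cup A_D)|}$ among symmetric pools uses either one weight or two adjacent weights.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:two}.\end{IEEEproof}

Put $m=\lfloor T/2\rfloor$. The loss of a middle layer is
\[
a_T(q)=\binom Tm^{-1}\sum_{j=0}^m\binom mj\binom{T-m}jq^j.
\]
For odd $T$, whether it pays to mix the two middle layers depends on the sign of
\[
g_m(q)=\sum_{j=0}^m\binom mj\left[\binom m{j+1}-\binom mj\right]q^j.
\]
Since $g_0=-1$ and $g_1=-q$ are negative, we set $p_T=1$ for $T=1,3$.

\begin{lemma}\label{lem:thr}
For each odd $T\ge5$ there is $p_T\in(0,1)$ such that $g_m(1-p)$ has the sign of $p-p_T$ for all $p\in(0,1)$. Moreover, $Tp_T\to4$ as $T\to\infty$.
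\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:thr}.\end{IEEEproof}

\begin{theorem}[Noisy Sperner theorem]\label{thm:main}
Let $T\ge1$ and $0<p<1$.
\begin{itemize}
\item Case 1: If $T$ is even, the unique optimal pool is $U_m$, and $\eps_T(q)=a_T(q)$.
\item Case 2: If $T$ is odd and $p>p_T$, the optimal pools are exactly $U_m$ and $U_{m+1}$, and $\eps_T(q)=a_T(q)$.
\item Case 3: If $T$ is odd and $p<p_T$, the unique optimal pool is $(U_m+U_{m+1})/2$, and
\[
\eps_T(q)=a_T(q)+\frac{p\,g_m(q)}{4\binom Tm}<a_T(q).
\]
\end{itemize}
If $T$ is odd and $p=p_T$, every mixture of $U_m$ and $U_{m+1}$ is optimal, and $\eps_T(q)=a_T(q)$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:main}.\end{IEEEproof}

\begin{example}
For $T=5$ we have $g_2(q)=1-2q-q^2$, so the threshold is $2-\sqrt2\approx0.586$. Above it, the ten sequences of weight $3$ form an optimal pool. Below it, the ten sequences of weight $2$ should be added, even though each of them is completely blocked by three other members of the pool. The thresholds for $T=7$ and $T=9$ are about $0.448$ and $0.365$.
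\end{example}

By continuity, Theorem~\ref{thm:main} gives $\eps_T(0)=1/\binom Tm$ for $T\ge2$, which is the bound of \cite{AGG}. For even $T$ the optimal pool does not depend on $p$, so it also minimizes the mean loss when $p$ is drawn at random for each frame.

\subsection{From Pools to Arbitrary Policies}
A general policy may treat transmitters differently and correlate their choices. The next result bounds what this can gain. Let $M=2\binom Tm$ in Case 3 of Theorem~\ref{thm:main} and $M=\binom Tm$ otherwise, so that some optimal pool is uniform on $M$ sequences.

\begin{theorem}\label{thm:net}
Let $D=1$ and assume that there is no feedback.
\begin{itemize}
\item[(a)] If all pairs have channel quality $p$, then
\begin{equation}\label{eq:net}
1-\eps_T(q)\le R^*\le\frac N{N-1}\big(1-\eps_T(q)\big).
\end{equation}
If $M$ divides $N$, the upper bound is attained by taking $N/M$ copies of each of the $M$ sequences and assigning them in uniformly random order.
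\item[(b)] If $T$ is even and the channel qualities are arbitrary, then
\[
1-\frac1N\sum_{i=1}^Na_T(q_i)\le R^*\le1-\frac1N\sum_{i=1}^Na_T(q_i)+\frac4{\sqrt N}.
\]
\end{itemize}
Both lower bounds are achieved by independent draws from an optimal pool.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:net}.\end{IEEEproof}

\section{Theoretical Comparison}\label{sec:comp}
\subsection{Comparison with the Combination Sequence Scheme}
The scheme of \cite{DLZW} takes the least $L$ with $\binom L{\lceil L/2\rceil}\ge N$ and repeats sequences of length $L$ and weight $\lceil L/2\rceil$. Suppose that these are assigned in uniformly random order and that $p$ is common. If $N=\binom Tm$, then $L=T$. By Theorem~\ref{thm:net}, the scheme is then optimal among all feedback-free policies, provided that $T$ is even or $p\ge p_T$. When the deadline exceeds $L$, repeating the shortest sequences need not be optimal.

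\begin{example}
Let $N=70$ and $p=0.8$, so that $L=8$. For $T=8$ the combination scheme is optimal. For $T=16$ its worst-case loss is $\frac1{69}\sum_{j=1}^4\binom4j^2q^{2j}\approx0.0101$, whereas the pool $U_8$ has loss $a_{16}(0.2)\approx0.0061$.
\end{example}

\subsection{Comparison with ALOHA}
Against one interferer, ALOHA with transmission probability $\delta$ has loss $(1-p\delta(1-\delta))^T$. Its best loss is therefore $(1-p/4)^T$.

\begin{proposition}\label{prop:exp}
For fixed $q\in(0,1)$, as $T\to\infty$,
\[
\eps_T(q)\sim q^{-1/4}\left(\frac{1+\sqrt q}2\right)^{T+1}.
\]
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:exp}.\end{IEEEproof}

Since $1-p/4-(1+\sqrt q)/2=(1-\sqrt q)^2/4>0$, ALOHA is worse by a factor exponential in $T$. At $p=0.8$ the two exponents are $0.223$ and $0.324$ per slot, so ALOHA needs a deadline about $45\%$ longer to meet a very small loss target. Table~\ref{tab:num} evaluates the formulas for short deadlines.

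\begin{table}[ht]
\centering
\caption{Loss against one interferer for $p=0.8$.}\label{tab:num}
\begin{tabular}{|l|c|c|c|}\hline
 & $T=4$ & $T=8$ & $T=16$\\\hline
Best ALOHA & 0.410 & 0.168 & 0.0281\\\hline
Optimal pool & 0.307 & 0.0824 & 0.00615\\\hline
Approximation in Proposition~\ref{prop:exp} & 0.297 & 0.0813 & 0.00611\\\hline
\end{tabular}
\end{table}

\subsection{Comparison with Schemes That Use Feedback}
The benefit of feedback was studied in \cite{DLZW} by simulation. Suppose that after each slot a transmitter learns whether its own packet was delivered, and nothing else. Let $R^*_{\rm fb}$ be the analogue of $R^*$ for policies that may use this information.

\begin{proposition}\label{prop:fb}
Let $D=1$, let $N$ be even, and let all pairs have channel quality $p$. With $\gamma=(1+q)/2$,
\[
1-37\gamma^T\le R^*_{\rm fb}\le\frac N{N-1}\big(1-\gamma^T\big).
\]
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:fb}.\end{IEEEproof}

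By Proposition~\ref{prop:exp}, $\eps_T(q^2)$ is of order $\gamma^T$. Thus, as $N\to\infty$, the best loss with acknowledgements at erasure probability $q$ matches the best loss without them at erasure probability $q^2$, up to a factor bounded in terms of $q$ alone.

\section{Conclusion}\label{sec:conc}
For one interferer and a topology that is fixed during each frame, we have determined the optimal sequence pool for every deadline and channel quality. A middle layer is optimal for even deadlines, and for odd deadlines when $p\ge p_T$. In the remaining case the optimal pool contains both middle layers, and so is not an antichain.

Two problems remain open. When $M$ does not divide $N$ we know $R^*$ only within the bounds \eqref{eq:net}, and the upper bound is uninformative if $N\le1/\eps_T(q)$. For $D\ge2$, Lemma~\ref{lem:two} restricts the best symmetric pool, but our reduction to symmetric pools does not apply.

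\appendices

\section{Proof of Theorem~\ref{thm:lym}}\label{app:lym}
We use a heat-bath chain, a standard sampling method \cite{LP}. The point is that the chain for a \emph{pair} of sets can be run by passing each set independently through a common random network.

\emph{Step 1: the network.} If $T=1$, then $K\equiv1$ and we take $f\equiv1$. Let $T\ge2$, and choose $\sigma\in(1/2,1)$ with
\[
\sigma^2+(1-\sigma)^2=\frac1{1+q},\qquad\text{equivalently}\qquad2\sigma(1-\sigma)=\frac q{1+q}.
\]
For distinct slots $u$ and $v$, call a set \emph{movable} if it contains exactly one of them. The \emph{comparator} $(u,v)$ replaces that element of a movable set by $u$ with probability $\sigma$, and by $v$ otherwise. It leaves all other sets unchanged.

Let $W$ be a list of $n$ independent, uniformly random ordered pairs of distinct slots. Given $W$, let $P_k^W$ be the distribution of the set obtained by passing $\{1,\dots,k\}$ through these comparators in turn. Define
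\[
f_n(A)=\binom T{|A|}P^W_{|A|}(A).
\]

\emph{Step 2: two sets in one network.} Fix $k$ and $l$, possibly equal. Pass $\{1,\dots,k\}$ and $\{1,\dots,l\}$ through the same list $W$, with independent coin tosses. The outputs $(X_n,Y_n)$ form a Markov chain in $n$ on the product of layers $k$ and $l$, and
\begin{equation}\label{eq:pair}
\E[f_n(A)f_n(B)]=\binom Tk\binom Tl\Pr(X_n=A,\,Y_n=B).
\end{equation}
We claim that the distribution $\pi(A,B)\propto q^{-|A\cap B|}$ is stationary. Condition on the unordered pair $\{u,v\}$ used in a step, so that its orientation is still uniform. Partition the states into classes by allowing $u$ and $v$ to be interchanged in either set separately. A step stays within a class, and there are three kinds of class.
\begin{itemize}
\item If neither set is movable, the class is a single state.
\item If exactly one is movable, the other contains both or neither of $u,v$. The two states of the class then have the same $|A\cap B|$, and the step chooses each with probability $1/2$.
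\item If both are movable, the class has four states. Each of the two in which the sets make the same choice is reached with probability $1/(2+2q)$. Each of the other two is reached with probability $q/(2+2q)$, and has $|A\cap B|$ smaller by one.
\end{itemize}
In each case the step draws from $\pi$ conditioned on the class, which proves the claim.

With positive probability a step applies any given transposition to one set and leaves the other alone. With positive probability it changes nothing. The chain is therefore irreducible and aperiodic, and its distribution converges to $\pi$. Hence \eqref{eq:pair} tends to $\binom Tk\binom Tl\pi(A,B)=K(A,B)$.

Every outcome of $f_n$ lies in the compact set $\mathcal C$ of nonnegative functions with mean one on each layer. In finite dimensions the convex hull of a compact set is compact, so the matrix $K$ lies in the convex hull of $\{ff^{\mathsf T}:f\in\mathcal C\}$. This gives a random $f\in\mathcal C$ with finitely many outcomes and $\E[f(A)f(B)]=K(A,B)$. Since $f(\emptyset)=1$, we also have $\E f(A)=K(A,\emptyset)=1$. This proves \eqref{eq:rep}.

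\emph{Step 3: inequality \eqref{eq:lym}.} Put $S=\sum_{B\in\mathcal F}f(B)$ and read $0/0$ as $0$. For $A\in\mathcal F$, the Cauchy--Schwarz inequality gives
\[
1=(\E f(A))^2\le\E[f(A)S]\;\E[f(A)/S].
\]
Divide by $\E[f(A)S]=\sum_{B\in\mathcal F}K(A,B)$ and sum over $A\in\mathcal F$.

\emph{Step 4: reduction to symmetric pools.} Here we follow the second-moment argument of \cite{AGG}, with $f$ in place of a random chain. Define
\[
s(k,l)=\frac{z(k,l)+z(l,k)}2,\qquad Q(x)=\sum_{k,l=0}^Ts(k,l)x_kx_l.
\]
For a probability vector $x$, $Q(x)$ is the loss of the pool $\sum_kx_kU_k$. Let $c>0$ be the minimum of $Q$ over probability vectors.

Given any pool $\mu$, put $x_k^f=\sum_{|A|=k}\mu(A)f(A)\ge0$. By the symmetry of $K$,
\[
\tfrac12\big(q^{|A\setminus B|}+q^{|B\setminus A|}\big)=s(|A|,|B|)K(A,B).
\]
Using \eqref{eq:rep} and the homogeneity of $Q$, we obtain
\begin{equation}\label{eq:chain}
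\ell(\mu)=\E\,Q(x^f)\ge c\,\E\Big[\Big(\sum_kx_k^f\Big)^2\Big]\ge c\Big(\E\sum_kx_k^f\Big)^2=c.
\end{equation}
Thus $\eps_T(q)=c$.

\section{Proof of Lemma~\ref{lem:two}}\label{app:two}
By symmetry, $z(k,l)$ is unchanged if one of its two random sets is held fixed. Expanding $q^{|A\setminus B|}=\prod_{t\in A}(q+p\mathbf 1_{t\in B})$ gives
\[
z(k,l)=\sum_{i=0}^k\binom kip^iq^{k-i}\frac{\binom li}{\binom Ti}.
\]
The second difference of $\binom li$ in $l$ is $\binom{l-1}{i-2}\ge0$, and it equals $1$ for $i=2$. So $z(k,\cdot)$ is convex, strictly if $k\ge2$. Taking complements shows that
\begin{equation}\label{eq:refl}
z(k,l)=z(T-l,T-k).
\end{equation}
Hence $z(\cdot,l)$ is also convex, strictly if $l\le T-2$.

The objective for the pool $\sum_kx_kU_k$ is a homogeneous polynomial of degree $D+1$ in $x$. Its partial derivative in $x_k$ is
\[
V(k)=\E\,z\big(k,|A_1\cup\dots\cup A_D|\big)+D\,\E\,z\big(|A_0\setminus(A_2\cup\dots\cup A_D)|,k\big),
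\]
where an empty union is $\emptyset$. At a minimizer over probability vectors, every weight in use minimizes $V$.

Suppose that two weights in use differ by at least two. The smaller one is then at most $T-2$. With positive probability $A_1,\dots,A_D$ all equal one set of that weight, so $V$ is strictly convex. But a strictly convex sequence cannot have two minimizers that differ by at least two.

\section{Proof of Lemma~\ref{lem:thr}}\label{app:thr}
The coefficient of $q^j$ in $g_m$ has the sign of $m-2j-1$. For $m\ge2$ there is exactly one sign change, so $g_m$ has exactly one positive root by Descartes' rule. Since $g_m(0)=m-1>0$ and $g_m(1)=\binom{2m}{m-1}-\binom{2m}m<0$, the root lies in $(0,1)$. Writing it as $1-p_T$ proves the first assertion.

For the second, mark $m$ out of $2m$ items. Let $X$ and $Y$ count the marked items in samples of sizes $m-1$ and $m$, each drawn without replacement. Then
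\begin{equation}\label{eq:gm}
g_m(q)=\binom{2m}{m-1}\E q^X-\binom{2m}m\E q^Y.
\end{equation}
The variables $X$ and $Y$ are symmetric about $(m-1)/2$ and $m/2$. Both have variance $m/8+O(1)$ and fourth central moment $O(m^2)$.

Take $q=e^{-\lambda/T}$ with $\lambda>0$ fixed. By Taylor's theorem, $\E q^{X-\E X}$ and $\E q^{Y-\E Y}$ both equal $1+\lambda^2m/(16T^2)+O(T^{-2})$. The ratio of the two terms in \eqref{eq:gm} is therefore
\[
\frac m{m+1}\,e^{\lambda/(2T)}\big(1+O(T^{-2})\big)=1+\frac{\lambda-4}{2T}+O(T^{-2}).
\]
For $\lambda\ne4$ and large $T$, it follows that $g_m(e^{-\lambda/T})$ has the sign of $\lambda-4$. Hence $Tp_T\to4$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We use $s$, $Q$ and $x^f$ from Appendix~\ref{app:lym}.

\emph{Step 1: two difference formulas.} Let $z'$ denote the function $z$ for $T-1$ slots. For $0\le k,l\le T-1$,
\begin{align}
z(k+1,l+1)-z(k+1,l)&=\frac{p(k+1)}T\,z'(k,l),\label{eq:d1}\\
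z(k+1,l)-z(k,l)&=-\frac{p(T-l)}T\,z'(k,l).\label{eq:d2}
\end{align}
For \eqref{eq:d1}, fix an $l$-set $B\subseteq[T-1]$ and let $A\sim U_{k+1}$. Adding slot $T$ to $B$ matters only if $T\in A$, which has probability $(k+1)/T$. It then raises $q^{|A\setminus B|}$ by $pq^{|A'\setminus B|}$, where $A'=A\setminus\{T\}$ is a uniform $k$-subset of $[T-1]$. For \eqref{eq:d2}, fix a $k$-set $A\subseteq[T-1]$ and let $B\sim U_l$. Adding $T$ to $A$ matters only if $T\notin B$, which has probability $(T-l)/T$, and it then lowers the value by $pq^{|A\setminus B|}$.

Adding the two formulas and symmetrizing in $k,l$ shows that
\begin{equation}\label{eq:sign}
s(k+1,l+1)-s(k,l)\quad\text{has the sign of}\quad k+l+1-T.
\end{equation}

\emph{Step 2: the minimizers of $Q$.} Let $x$ minimize $Q$ over probability vectors, and let $k$ be the smallest weight in its support. By Lemma~\ref{lem:two}, the support lies in $\{k,k+1\}$. By \eqref{eq:refl}, $Q$ is invariant under the reflection $j\mapsto T-j$ of the weights. After reflecting if necessary, we may assume that the smallest and largest weights in the support sum to at least $T$. Then $2k+1\ge T$, so $k\ge m$.

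If $k\ge m+1$, shift every weight down by one. By \eqref{eq:sign} this strictly decreases $Q$, unless $T$ is odd and $x$ is concentrated on $m+1$. The support therefore lies in $\{m,m+1\}$. Put $y=x_{m+1}$, so that
\[
Q(x)=(1-y)^2s(m,m)+2y(1-y)s(m,m+1)+y^2s(m+1,m+1),
\]
where $s(m,m)=a_T(q)$.

Suppose that $T=2m$. The sequence $s(m,\cdot)$ is convex by Appendix~\ref{app:two} and symmetric about $m$ by \eqref{eq:refl}, so $s(m,m+1)\ge s(m,m)$. Also $s(m+1,m+1)>s(m,m)$ by \eqref{eq:sign}. Thus $y=0$.

Suppose that $T=2m+1$. Then $s(m+1,m+1)=s(m,m)$. Direct counting gives
\[
z'(m,m)=\frac{\sum_j\binom mj^2q^j}{\binom{2m}m},\qquad
m\,z'(m-1,m)=\frac{(m+1)\sum_j\binom mj\binom m{j+1}q^j}{\binom{2m}m},
\]
where the second expression is read as $0$ for $m=0$. By \eqref{eq:d1} and \eqref{eq:d2},
\[
s(m,m+1)-s(m,m)=\frac p{2T}\big[m\,z'(m-1,m)-(m+1)z'(m,m)\big]=\frac{p\,g_m(q)}{2\binom Tm}.
\]
Hence $Q(x)=a_T(q)+y(1-y)\,p\,g_m(q)/\binom Tm$. The minimizers are $y\in\{0,1\}$ if $p>p_T$, $y=1/2$ if $p<p_T$, and all $y\in[0,1]$ if $p=p_T$.

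In every case the set of minimizers found is closed under reflection, so it is complete. Together with \eqref{eq:chain}, this proves the stated values of $\eps_T(q)$ and the optimality of the listed pools.

\emph{Step 3: there are no other optimal pools in Cases 1--3.} Let $\mu$ be optimal. Equality in \eqref{eq:chain} forces $x^f$ to be, almost surely, a probability vector that minimizes $Q$. In Cases 1 and 3 this makes $x^f$ constant. In Case 2 it gives
\[
0=\E[x_m^fx_{m+1}^f]=\sum_{|A|=m,\,|B|=m+1}\mu(A)\mu(B)K(A,B).
\]
As $K>0$, the pool $\mu$ misses one of the two layers, so $x^f$ is again constant. The constant is $x=\E x^f$, the weight distribution of $\mu$.

Let $x_k>0$, and let $\nu$ be $\mu$ conditioned on layer $k$. Then $\nu^{\mathsf T}K\nu=\E[(x_k^f)^2]/x_k^2=1$. Since $KU_k$ is the all-ones vector, it follows that $(\nu-U_k)^{\mathsf T}K(\nu-U_k)=0$. On layer $k$, $K(A,B)$ is a positive multiple of $(\sqrt q)^{|A\triangle B|}$. This is a principal submatrix of the $T$-th tensor power of $\left(\begin{smallmatrix}1&\sqrt q\\\sqrt q&1\end{smallmatrix}\right)$, so it is positive definite. Therefore $\nu=U_k$.

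\section{Proof of Theorem~\ref{thm:net}}\label{app:net}
Under independent draws from a pool, a pair with an interferer has exactly the loss of that pool at its own channel quality. A pair without an interferer does no worse. This gives both lower bounds.

\emph{A test topology.} Place $n\ge2$ transmitters on a line at spacing $1.5\Delta$. Put each receiver halfway between its transmitter and the next one, using the previous one for the last transmitter. No disc of radius $\Delta$ contains three transmitters, and every receiver has exactly one interferer.

Assign $n$ pairs to these positions in uniformly random order. The interferer of each pair is then uniform among the other $n-1$. Condition on their sets $A_1,\dots,A_n$, with empirical distribution $\hat\mu$. For a common $q$, the expected number of lost packets is
\begin{equation}\label{eq:line}
\frac1{n-1}\sum_{i\ne j}q^{|A_i\setminus A_j|}=\frac{n^2\ell(\hat\mu)-n}{n-1}\ge\frac{n^2\eps_T(q)-n}{n-1}.
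\end{equation}
For any policy, some fixed order has at least this much expected loss.

\emph{Part (a).} Taking $n=N$ in \eqref{eq:line} gives the upper bound. Suppose that $M$ divides $N$, and use the stated policy. For all $i\ne j$, the sets $A_i,A_j$ are read from a uniformly random ordered pair of distinct positions in a list whose empirical distribution is optimal. In every topology, each pair thus has loss at most $(N\eps_T(q)-1)/(N-1)$, which matches the bound.

\emph{Part (b).} Sort the pairs by $q_i$, and put $r=\lceil\sqrt N\rceil$. Split the sorted list into consecutive groups of sizes between $r$ and $2r-1$. There are at most $\sqrt N$ groups. Give each group its own test topology, far from the others.

Consider a group $G$ of size $n$ whose erasure probabilities range from $q^-$ to $q^+$. Loss is nondecreasing in the erasure probability, and $\eps_T=a_T$ because $T$ is even. By \eqref{eq:line}, the expected number of packets lost in $G$ is at least
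\[
n\,a_T(q^-)-2\ge\sum_{i\in G}a_T(q_i)-(2r-2)\big(a_T(q^+)-a_T(q^-)\big)-2.
\]
The differences $a_T(q^+)-a_T(q^-)$ sum to at most $1$ over the groups, and $2r-2<2\sqrt N$. The total expected loss is therefore at least $\sum_ia_T(q_i)-4\sqrt N$.

\section{Proof of Proposition~\ref{prop:exp}}\label{app:exp}
Since $p_T\to0$, Theorem~\ref{thm:main} gives $\eps_T(q)=a_T(q)$ for all large $T$. Let $\theta=\sqrt q/(1+\sqrt q)$, and let $X\sim\mathrm{Bin}(m,\theta)$ and $Y\sim\mathrm{Bin}(T-m,\theta)$ be independent. Then
\[
a_T(q)=\binom Tm^{-1}(1+\sqrt q)^T\Pr(X=Y).
\]
The local central limit theorem gives $\Pr(X=Y)\sim(2\pi T\theta(1-\theta))^{-1/2}=(1+\sqrt q)q^{-1/4}/\sqrt{2\pi T}$. Stirling's formula gives $\binom Tm\sim2^{T+1}/\sqrt{2\pi T}$, and the result follows.

\section{Proof of Proposition~\ref{prop:fb}}\label{app:fb}
\emph{Upper bound.} Choose a uniformly random perfect matching of the pairs. Place matched pairs together, so that they interfere with each other, and far from all others. Condition on the randomness of the policy, and let $A_i$ be the set of slots that transmitter $i$ would use if it were never acknowledged.

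Matched pairs $i$ and $j$ both lose their packets with probability $q^{|A_i\triangle A_j|}$. Expanding slot by slot,
\[
q^{|A\triangle B|}=\sum_{S\subseteq[T]}\gamma^{T-|S|}(p/2)^{|S|}(-1)^{|A\cap S|}(-1)^{|B\cap S|}.
\]
On summing over $A=A_i$ and $B=A_j$, each $S$ contributes a nonnegative multiple of a square. Keeping only $S=\emptyset$ gives $\sum_{i,j}q^{|A_i\triangle A_j|}\ge N^2\gamma^T$. The average loss is thus at least $(N\gamma^T-1)/(N-1)$.

\emph{Lower bound.} Put $h=p/(2\gamma)\in(0,1)$ and $\eta_r=2/(2+hr)$. In the $r$-th slot from the end of the frame, every unacknowledged transmitter sends independently with probability $\delta_r=(1+\eta_r)/2$. Acknowledged transmitters stay silent.

Consider a pair $i$ with interferer $j$. While both are active, their successes in a slot are disjoint events, each of probability at least $p\delta_r(1-\delta_r)$. So both stay active with probability at most $1-2p\delta_r(1-\delta_r)=\gamma(1+h\eta_r^2)$. The probability that $j$ succeeds in a slot is at most $p=2h\gamma$. Once $j$ is silent, $i$ fails in a slot with probability $1-p\delta_r=\gamma(1-h\eta_r)$.

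Either $j$ never succeeds, or it succeeds with some number $n\ge0$ of slots remaining. The loss of pair $i$ is therefore at most
\[
\gamma^T\exp\Big(h\sum_{r\ge1}\eta_r^2\Big)\Big[1+2h\sum_{n\ge0}\prod_{r=1}^n(1-h\eta_r)\Big].
\]
Here $h\sum_{r\ge1}\eta_r^2\le\int_0^\infty4h(2+hu)^{-2}\,du=2$. The product telescopes:
\[
\prod_{r=1}^n(1-h\eta_r)=\frac{2(2-h)}{(2+h(n-1))(2+hn)},
\]
and its sum over $n\ge0$ is $2/h$. The loss is thus at most $5e^2\gamma^T<37\gamma^T$. A pair with no interferer has loss at most $\gamma^T$, which completes the proof.

\end{document}
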